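# On a sharp threshold for asymptotic optimality of wealth-independent myopic strategies under a Gaussian market price of risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper examines how far the theorem of Rodkina and Dokuchaev on the discretized Merton strategy extends to random coefficients that are independent of the noise. We keep their Gaussian returns and their utility, which is $x^\alpha$, $0<\alpha<1$, with a linear penalty on negative wealth. The market price of risk is a continuous Gaussian process with largest covariance eigenvalue $\lambda$ and finite Merton value. We consider rules that set the risk exposure as a fixed function of the one-period Sharpe ratio and hold at most a constant multiple of Merton's position. An asymptotically optimal rule of this kind exists if and only if $2\lambda\le 1-\alpha$. Above this threshold, the expected utility of Merton's strategy tends to $-\infty$ exponentially in the number of periods, although the strategy is optimal in continuous time. Dependence on the time step or on the wealth restores asymptotic optimality.

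## 1 Introduction

The paper concerns the use of continuous time optimal portfolios in a discrete time market. For the utility $x^\alpha$, $\alpha\in(0,1)$, the optimal continuous time strategy of Merton [13] is myopic. It remains optimal when the coefficients are random and independent of the driving Brownian motion; see Karatzas and Shreve [10], Chapter 6. This is the case where myopia is useful, because the investor needs no forecast of the coefficients.

Myopic policies in discrete time were studied by Mossin [14] and Hakansson [7]. Dokuchaev [6] showed that the discretized Merton strategy fails if negative wealth has utility $-\infty$. Rodkina and Dokuchaev [17] replaced $-\infty$ by a linear penalty $Lx$ and proved that the strategy is then asymptotically optimal among bounded nonrandom strategies, for every $L>0$. Their argument rests on the fact that negative wealth has vanishing probability. They motivate the problem by random coefficients, but their theorem assumes bounded nonrandom ones.

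Convergence of optimal values under discretization was studied by Temme [18], Kreps and Schachermayer [12], and Bayraktar, Dolinsky and Guo [3]. These works require nonnegative wealth, so the effect described below does not occur in them.

In the present paper, the coefficients are independent of the noise, and the market price of risk is a continuous Gaussian process. An example is the model of Kim and Omberg [11] with zero correlation. Let $\lambda$ be the largest eigenvalue of the covariance operator. We assume that $\lambda<(1-\alpha)/\alpha$, which is exactly the condition for a finite continuous time value. We show that the conclusion of [17] fails in the whole range
$$\frac{1-\alpha}{2}<\lambda<\frac{1-\alpha}{\alpha}.$$
In this range negative wealth still has vanishing probability. Nevertheless, the expected utility of Merton's strategy tends to $-\infty$ for every $L>0$, and we find the exact exponential rate.

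Changing the formula does not help. Consider rules that depend only on the one-period Sharpe ratio and hold at most a constant multiple of Merton's position. None of them is asymptotically optimal in this range, whereas one of them is if $2\lambda\le1-\alpha$. If the volatility has an independent lognormal factor, the negative result extends to rules that depend on the entire one-period return distribution. For Sharpe ratio rules that are differentiable at zero, we find the best attainable limit: the investor has to act as if the relative risk aversion were $\max(1-\alpha,2\lambda)$. Finally, we show that dependence on the time step or on the current wealth removes the obstruction.

Several ideas come from earlier work. Hutzenthaler, Jentzen and Kloeden [8] showed that rare events can make expectations under the Euler scheme diverge, and our caps are in the spirit of their taming [9]. Pirjol and Zhu [15, 16] used Varadhan's lemma to compute growth rates of integer moments of discretized linear equations with random coefficients, with parameters rescaled with the number of steps. We use this method for the expected debt in a fixed model. The lower bound over all measurable rules requires a separate argument.

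## 2 Problem setting

Let $T>0$, $h=T/N$ and $t_n=nh$. We consider the controlled equation
$$x_{n+1}=x_n\bigl(1+hu_na_n+\sqrt h\,u_nb_n\xi_{n+1}\bigr),\qquad n=0,\dots,N-1, \tag{2.1}$$
where $x_0>0$ is nonrandom, $a_n=a(t_n)$ and $b_n=b(t_n)$. As in [17], we fix $\alpha\in(0,1)$ and $L>0$ and set
$$U(x)=x^\alpha,\quad x\ge0,\qquad U(x)=Lx,\quad x<0.$$

**Assumption 2.1.** The $\xi_n$ are independent $\mathcal N(0,1)$ variables. The process $(a,b)$ is independent of them and has continuous paths on $[0,T]$, and $b>0$.

**Assumption 2.2.** The process $\theta=a/b$ is Gaussian. The largest eigenvalue $\lambda$ of its covariance operator on $L^2[0,T]$ satisfies $0<\lambda<(1-\alpha)/\alpha$.

The next assumption is needed only for rules that depend on the volatility.

**Assumption 2.3.** We have $b(t)=\beta\tilde b(t)$, where $\log\beta$ is a nondegenerate normal variable and $\theta,\beta,\tilde b$ are independent.

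A strategy is a sequence $(u_n)$ such that $u_n$ is a measurable function of $\xi_1,\dots,\xi_n$ and $(a_j,b_j)_{j\le n}$. Let $\mathcal U_K$ be the set of strategies with $|u_nb_n|\le K$ for all $n$, and let $W_{N,K}=\sup_{\mathcal U_K}\mathbf EU(x_N)$. As in [17], we compare with bounded strategies.

**Definition 2.1.** A sequence of strategies, one for each $N$, is *asymptotically optimal* if
$$\liminf_{N\to\infty}\bigl(\mathbf EU(x_N)-W_{N,K}\bigr)\ge0\quad\text{for every }K>0.$$

Put
$$\sigma_n=\sqrt h\,b_n,\qquad y_n=\sqrt h\,\theta(t_n),\qquad v_n=u_n\sigma_n.$$
The stock return over period $n$ is $\sigma_n(y_n+\xi_{n+1})$. Its conditional distribution is determined by the standard deviation $\sigma_n$ and the Sharpe ratio $y_n$. In terms of the risk exposure $v_n$, equation (2.1) reads
$$x_{n+1}=x_n\bigl(1+v_n(y_n+\xi_{n+1})\bigr). \tag{2.2}$$

**Definition 2.2.** A *myopic rule* is a Borel function $\psi:\mathbf R\times(0,\infty)\to\mathbf R$ such that $|\psi(y,\sigma)|\le C_\psi|y|$ for some constant $C_\psi$. For every $N$, it generates the strategy $v_n=\psi(y_n,\sigma_n)$. The rule is *scale-free* if it does not depend on $\sigma$.

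A rule may be chosen with full knowledge of $T,\alpha,L,x_0$ and the law of $(a,b)$. It does not depend on $n$, on $N$ or on the current wealth.

## 3 Optimal portfolio selection and the main results

Let
$$k=\frac1{1-\alpha},\qquad q=\frac{\alpha k}2,\qquad Q=\int_0^T\theta(t)^2dt.$$
The continuous time wealth satisfies $dX_t=X_tu(t)(a(t)dt+b(t)dW_t)$, where the Wiener process $W$ is independent of $(a,b)$. For the strategy $u=\ell a/b^2$, conditioning on the coefficients gives $\mathbf EX_T=x_0\mathbf Ee^{\ell Q}$ and
$$V(\ell):=\mathbf EX_T^\alpha=x_0^\alpha\,\mathbf E\exp\Bigl\{\Bigl(q-\frac{\alpha}{2k}(k-\ell)^2\Bigr)Q\Bigr\}.$$
Merton's strategy corresponds to $\ell=k$, and we write $V=V(k)$. Its discretization is the scale-free rule $\psi(y)=ky$, whose wealth we denote by $x_n^*$.

Recall that $\mathbf Ee^{cQ}<\infty$ if and only if $2c\lambda<1$. Hence $V<\infty$ under Assumption 2.2, and $V(\ell)$ is strictly increasing for $\ell\le k$. Lemma A.5 shows that asymptotic optimality is equivalent to $\liminf_N\mathbf EU(x_N)\ge V$.

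**Theorem 3.1.** *Let Assumptions 2.1 and 2.2 hold.*

*(i) If $2\lambda\le1-\alpha$, then some continuous scale-free myopic rule is asymptotically optimal.*

*(ii) If $2\lambda>1-\alpha$, then every scale-free myopic rule satisfies*
$$\limsup_{N\to\infty}\mathbf EU(x_N)<V.$$
*If Assumption 2.3 also holds, this is true for every myopic rule.*

*(iii) Over scale-free myopic rules that are differentiable at zero,*
$$\max_\psi\,\limsup_{N\to\infty}\mathbf EU(x_N)=V(\ell_*),\qquad \ell_*=\frac1{\max(1-\alpha,\,2\lambda)}.$$
*If such a rule has $\psi'(0)>1/(2\lambda)$, then $\mathbf EU(x_N)\le-e^{cN}$ for some $c>0$ and all large $N$.*

Thus the threshold is the point where the expected wealth of Merton's investor becomes infinite. In continuous time, this point has no effect on optimality.

We turn to Merton's rule itself. Let $H$ be the Cameron–Martin space of $\theta-\mathbf E\theta$, and define
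$$\phi(y)=\log\mathbf E|1+ky^2+ky\xi_1|,\qquad \Phi(f)=\int_0^T\phi(f(t))\,dt,$$
$$\Lambda=\sup_{f\in H\setminus\{0\}}\frac{2\Phi(f)}{\|f\|_H^2},\qquad \Gamma=\sup_{f\in H}\Bigl(\Phi(f)-\tfrac12\|f\|_H^2\Bigr).$$

**Theorem 3.2.** *Let Assumptions 2.1 and 2.2 hold.*

*(i) We have $\Lambda\ge2\lambda/(1-\alpha)$, with equality if $\alpha\le1/2$.*

*(ii) If $\Lambda<1$, then $\mathbf EU(x_N^*)\to V$.*

*(iii) If $\Lambda>1$, then $0<\Gamma<\infty$ and*
$$\mathbf EU(x_N^*)=-\exp\Bigl\{\frac{\Gamma+o(1)}h\Bigr\}\quad\text{as }h\to0.$$

The case $\Lambda=1$ is not decided here. For $\alpha\ge2/3$ the inequality in (i) can be strict; see the Examples.

The last theorem shows that the restrictions on $N$ and on the wealth in Definition 2.2 are both needed. Write $[z]_\rho=\max(-\rho,\min(z,\rho))$.

**Theorem 3.3.** *Let Assumption 2.1 hold.*

*(i) Let Assumption 2.2 hold, and let $u_nb_n=[k\theta(t_n)]_{K_N}$ with nonrandom $K_N\to\infty$. If $hK_N^4\to0$, then $\mathbf EU(x_N)\to V$. If $hK_N^4\to\infty$ and $2\lambda>1-\alpha$, then $\mathbf EU(x_N)\to-\infty$.*

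*(ii) Let $\sup_t\mathbf E\theta(t)^4<\infty$, where $\theta$ need not be Gaussian. Put $\rho(x)=1/(2\sqrt{\log(2+x)})$. Let $v_n=[ky_n]_{\rho(x_n)}$ if $x_n>0$, and $v_n=0$ otherwise. Then $\liminf_N\mathbf EU(x_N)\ge V$.*

The proofs proceed as follows. We first reduce the problem to two quantities: the expected debt $\mathbf Ex_N^-$, and the squared distance from Merton's rule. The key step is then an alternative. If $\psi$ is close to Merton's rule at one small scale $s$, then for $h\ll s^2$ the Sharpe ratios reach that scale on a rare event, and the expected debt explodes. If $\psi$ is close to Merton's rule at no small scale, then it loses utility on typical paths, whose scale is $\sqrt h$.

## Appendix: proofs

Below, $c$ and $C$ denote positive constants that do not depend on $n$ or $N$, and $\|\cdot\|$ is the supremum norm on $[0,T]$. Sums and products run over $n=0,\dots,N-1$. We write $\mathbf E_c$ and $\mathbf P_c$ for conditioning on $(a,b)$. We put $Q_N=\sum y_n^2$, so that $Q_N\to Q$ a.s. Assumptions 2.1 and 2.2 are in force unless stated otherwise. By Fernique's theorem, $\mathbf Ee^{c\|\theta\|^2}<\infty$ for some $c>0$.

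### A.1 Discrete Itô formula and one-step estimates

For real $v,y$, let $Z=1+v(y+\xi_1)$ and
$$m=1+vy,\qquad g=\mathbf E|Z|,\qquad F=\mathbf E|Z|^\alpha,\qquad \delta=1-|m|/g.$$
A subscript $n$ means evaluation at $(v_n,y_n)$. Expansion (A.1) is a case of the discrete Itô formula of Appleby, Berkolaiko and Rodkina [1], as used in [17].

**Lemma A.1.** *Uniformly in $|y|\le1$,*
$$F=1+\alpha vy-\frac\alpha{2k}v^2(1+y^2)+O(|v|^3). \tag{A.1}$$
*For each $p>q$ there is $\varepsilon>0$ such that $F\le e^{py^2}$ for all $|v|\le\varepsilon$ and all $y\in\mathbf R$.*

*Proof.* For all real $z$,
$$\Bigl||1+z|^\alpha-1-\alpha z+\frac{\alpha}{2k}z^2\Bigr|\le C|z|^3.$$
This is Taylor's formula for $|z|\le1/2$, and otherwise each term on the left is $O(|z|^3)$. Substituting $z=v(y+\xi_1)$ gives (A.1).

Let $|v|\le\varepsilon$ with $\varepsilon$ small. For $|y|\le1$,
$$F\le1+\alpha vy-\Bigl(\frac\alpha{2k}-C\varepsilon\Bigr)v^2\le1+\frac{\alpha^2y^2}{4(\alpha/(2k)-C\varepsilon)}\le1+py^2.$$
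For $|y|>1$, we have $F\le g^\alpha\le1+2\varepsilon|y|\le e^{py^2}$. ∎

Let $\tau(z)=\mathbf E(\xi_1-z)^+$ for $z\ge0$. For $v\ne0$,
$$g=|m|+2|v|\,\tau(|m|/|v|). \tag{A.2}$$
The bound $\tau(z)\ge\mathbf P(z+1<\xi_1<z+2)$ and Mills' inequality give
$$\frac{e^{-(z+2)^2/2}}{\sqrt{2\pi}}\le\tau(z)\le\frac{e^{-z^2/2}}{\sqrt{2\pi}\,(1+z^2)}. \tag{A.3}$$

**Lemma A.2.** *Let $v\neq0$. If $vy\ge0$, then*
$$\delta\le g-m\le|v|e^{-1/(2v^2)}\le\min(v^2,2v^4). \tag{A.4}$$
*For each $\eta>0$ there is $c_\eta>0$ such that, for all $v\ne0$ and all $y$,*
$$\delta\ge c_\eta\exp\Bigl\{-\frac{1+\eta}2\bigl(|v|^{-1}+|y|\bigr)^2\Bigr\}. \tag{A.5}$$

*Proof.* If $vy\ge0$, then $g\ge m\ge1$. So (A.4) follows from (A.2), (A.3) and the bounds $ze^{-z^2/2}\le1$ and $z^3e^{-z^2/2}\le2$.

In general, $\delta=2\tau(z)/(z+2\tau(z))$ with $z=|m|/|v|$. This is at least $2\tau(z)/(z+1)$, which decreases in $z$. Since $z\le|v|^{-1}+|y|$, (A.5) follows from (A.3). ∎

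For $v=0$ we have $g=m=1$ and $\delta=0$.

### A.2 Reduction to the expected debt

**Lemma A.3.** *If $0\le p<1/(2\lambda)$, then for large $N$ the variables $e^{pQ_N}$ are bounded in $L^r$ for some $r>1$. In particular, they are uniformly integrable.*

*Proof.* The variable $Q_N$ is the squared $L^2$ norm of the Gaussian step process that equals $\theta(t_n)$ on $[t_n,t_{n+1})$. Its mean and covariance functions converge uniformly to those of $\theta$. Hence $\mathbf EQ_N$ is bounded, and its largest covariance eigenvalue $\lambda^{(N)}$ tends to $\lambda$.

Let $\lambda_i$ be its eigenvalues and $\mu_i$ the coordinates of its mean in a complete eigenbasis. For $p<p'<1/(2\lambda)$ and large $N$,
$$\mathbf Ee^{p'Q_N}=\prod_i(1-2p'\lambda_i)^{-1/2}\exp\frac{p'\mu_i^2}{1-2p'\lambda_i}\le\exp\frac{p'\,\mathbf EQ_N}{1-2p'\lambda^{(N)}}\le C.\qquad∎$$

Call a sequence of strategies *simple* if each $v_n$ is a function of the coefficients alone and $|v_n|\le C|y_n|$. Myopic rules generate simple sequences. For a simple sequence, put
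$$G_N=\prod g_n,\qquad D_N=\mathbf E_cx_N^-,\qquad S_N=\sum(v_n-ky_n)^2,\qquad A_N=x_0^\alpha e^{qQ_N-\alpha S_N/(2k)}.$$
The factors in (2.2) are conditionally independent, so $D_N=\frac{x_0}2(G_N-\prod m_n)$. Since $|m_n|=g_n(1-\delta_n)$, we obtain
$$D_N\ge\frac{x_0}2G_N\max_n\delta_n. \tag{A.6}$$
If $v_ny_n\ge0$ for all $n$, we also obtain
$$D_N\le x_0G_N\min\Bigl(1,\sum\delta_n\Bigr). \tag{A.7}$$

**Lemma A.4.** *For every simple sequence of strategies, the following statements hold.*

*(a) For large $N$, $\;-L\,\mathbf ED_N\le\mathbf EU(x_N)\le C-\frac L2\mathbf ED_N$.*

*(b) $\mathbf EU(x_N)\le\mathbf EA_N+o(1)$.*

*(c) If $\mathbf ED_N\to0$, then $\mathbf EU(x_N)=\mathbf EA_N+o(1)$.*

*Proof.* Let $J_N=\mathbf E_cU(x_N)$. First fix a path of the coefficients. This step follows [17] and [2], and does not use Assumption 2.2. We have $\max_n(|v_n|+|y_n|)=O(\sqrt h)$, and (A.1) gives
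$$\log F_n=qy_n^2-\frac\alpha{2k}(v_n-ky_n)^2+O(h^{3/2}).$$
Also $\mathbf E_cx_N^2=x_0^2\prod(m_n^2+v_n^2)$. The $n$th factor in (2.2) is nonpositive with probability at most $v_n^4\,\mathbf E_c(y_n+\xi_1)^4$. Therefore
$$\mathbf E_c|x_N|^\alpha=A_N+o(1),\qquad\mathbf E_cx_N^2=O(1),\qquad\mathbf P_c\bigl(\min_{n\le N}x_n\le0\bigr)=O(h). \tag{A.8}$$
By Hölder's inequality, $J_N-A_N\to0$ a.s.

Next fix $p\in(q,1/(2\lambda))$. We claim that, with a nonrandom $C$,
$$-LD_N\le J_N\le Ce^{pQ_N}-\frac L2D_N. \tag{A.9}$$
The left inequality is clear. For the right one, it suffices to show that $\mathbf E_c|x_N|^\alpha-\frac L2D_N\le Ce^{pQ_N}$. Take $\varepsilon$ from Lemma A.1. If all $|v_n|\le\varepsilon$, that lemma gives the bound.

Otherwise $|v_j|>\varepsilon$ for some $j$. Put $X=x_0G_N$. Jensen's inequality and (A.6) give
$$\mathbf E_c|x_N|^\alpha-\frac L2D_N\le X^\alpha-\frac{L\delta_j}4X\le\Bigl(\frac4{L\delta_j}\Bigr)^{2q}.$$
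The last step holds because the middle expression is negative unless $X\le(4/(L\delta_j))^k$. Choose $\eta$ with $q(1+\eta)<p$. By (A.5),
$$\delta_j^{-2q}\le C\exp\{q(1+\eta)(\varepsilon^{-1}+|y_j|)^2\}\le Ce^{py_j^2}.$$
This proves (A.9).

Statement (a) follows from (A.9) and Lemma A.3. Further, $(J_N-A_N)^+\le Ce^{pQ_N}$ and $(A_N-J_N)^+\le x_0^\alpha e^{qQ_N}+LD_N$. So (b) and (c) follow by uniform integrability. ∎

### A.3 Estimation of the maximum over bounded strategies

**Lemma A.5.** *If $u_nb_n=[k\theta(t_n)]_{K_N}$, $K_N\to\infty$ and $hK_N^4\to0$, then $\mathbf EU(x_N)\to V$. A sequence of strategies is asymptotically optimal if and only if $\liminf_N\mathbf EU(x_N)\ge V$.*

*Proof.* Suppose at first only that $K_N>0$ and $hK_N^4\to0$. Put $\rho=\sqrt hK_N$, so that $v_n=[ky_n]_\rho$ and $N\rho^4\to0$. By (A.4),
$$\log g_n\le\rho|y_n|+\rho^2\le qy_n^2+C\rho^2.$$
Hence (A.7) gives
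$$D_N\le x_0N\rho\exp\{qQ_N+CN\rho^2-1/(2\rho^2)\}.$$
We have $N\rho^2=o(\rho^{-2})$, and $\rho^{-2}\ge\sqrt N$ for large $N$. Thus $\mathbf ED_N\to0$, and Lemma A.4(c) applies.

If $K_N\to\infty$, then $S_N\to0$ a.s., and so $\mathbf EU(x_N)\to V$. If $K_N=K$, then $S_N\to\int_0^T((k|\theta|-K)^+)^2dt$. This integral tends to zero as $K\to\infty$, so
$$\sup_K\liminf_NW_{N,K}\ge V.$$

On the other hand, strategies in $\mathcal U_K$ have $|v_n|\le K\sqrt h$. Fix $p\in(q,1/(2\lambda))$. Lemma A.1 and successive conditioning give $W_{N,K}\le x_0^\alpha\mathbf Ee^{pQ_N}$ for large $N$. Letting $N\to\infty$ and then $p\downarrow q$, we get $\limsup_NW_{N,K}\le V$. These two bounds on $W_{N,K}$ prove the equivalence. ∎

### A.4 Lower bounds for the loss of a myopic rule

Let $f_1$ be a continuous eigenfunction for $\lambda$ with $\int_0^Tf_1^2dt=1$. Put
$$\zeta=\int_0^T(\theta-\mathbf E\theta)f_1\,dt,\qquad\tilde\theta=\theta-\zeta f_1. \tag{A.10}$$
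Then $\zeta\sim\mathcal N(0,\lambda)$. It is independent of $\tilde\theta$, because $\mathrm{Cov}(\theta(t),\zeta)=\lambda f_1(t)$.

For the rest of this subsection, let Assumption 2.3 hold. Fix $B\ge\max(1,\|f_1\|)$ such that the event
$$\Omega_B=\{\|\tilde\theta\|\le B,\ \ 1/B\le\tilde b\le B\text{ on }[0,T]\}$$
has positive probability. Let $\Pi=[-3B,3B]\times[1/B,2B]$. For a myopic rule $\psi$, a slope $\ell$ and a scale $s>0$, define
$$d_s(z,w)=\bigl|s^{-1}\psi(sz,sw)-\ell z\bigr|,\qquad\Delta_\ell(s)=\iint_\Pi d_s(z,w)\,dz\,dw.$$
The function $d_s$ is bounded on $\Pi$, uniformly in $s$.

**Lemma A.6.** *If $\ell>1/(2\lambda)$ and $\liminf_{s\to0}\Delta_\ell(s)=0$, then $\mathbf ED_N\ge e^{cN}$ for large $N$.*

*Proof.* Fix $s>0$ with $9C_\psi B^2s^2\le1/2$. It will be specified below and does not depend on $N$. Put
$$r_1=\sqrt h\,\zeta/s,\qquad r_2=\sqrt h\,\beta/s.$$
For small $h$, the density of $r_1$ at $r\in[1,2]$ is at least $e^{-s^2r^2/(2\lambda h)}$. The density of $r_2$ on $[1,2]$ is at least $e^{-C\log^2h}$.

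Let $\mathbf P'$ be the law under which $r_1$, $r_2$ and $(\tilde\theta,\tilde b)$ are independent, $r_1$ and $r_2$ are uniform on $[1,2]$, and $(\tilde\theta,\tilde b)$ is conditioned on $\Omega_B$. Then
$$\mathbf ED_N\ge\mathbf P(\Omega_B)\,e^{-C\log^2h}\;\mathbf E'\bigl[D_Ne^{-s^2r_1^2/(2\lambda h)}\bigr]. \tag{A.11}$$

Write $y_n=sz_n$ and $\sigma_n=sw_n$, where
$$z_n=r_1f_1(t_n)+\sqrt h\,\tilde\theta(t_n)/s,\qquad w_n=r_2\tilde b(t_n).$$
If $\sqrt h\le s$, then under $\mathbf P'$ we have $(z_n,w_n)\in\Pi$ and $|v_ny_n|\le9C_\psi B^2s^2\le1/2$. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$,
$$\log m_n\ge s^2\bigl(\ell z_n^2-|z_n|d_s(z_n,w_n)\bigr)-C_1s^4,\qquad C_1=(9C_\psi B^2)^2.$$

We have $|z_n|\le2|f_1(t_n)|+O(\sqrt h)$. If $f_1(t_n)\ne0$, the $\mathbf P'$-density of $(z_n,w_n)$ is at most $B/|f_1(t_n)|$. Hence, uniformly in $n$, including the indices where $f_1(t_n)=0$,
$$\mathbf E'\bigl[|z_n|d_s(z_n,w_n)\bigr]\le2B\Delta_\ell(s)+O(\sqrt h).$$
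Moreover, $h\sum z_n^2\to r_1^2$ uniformly, and $r_1\ge1$. Consequently, the variable
$$Y_N=h\sum\log m_n-\frac{s^2r_1^2}{2\lambda}$$
satisfies
$$\liminf_N\mathbf E'Y_N\ge s^2\Bigl(\ell-\frac1{2\lambda}-2BT\Delta_\ell(s)-C_1Ts^2\Bigr).$$
By hypothesis, we can choose $s$ so that the right side is positive. Call it $3\gamma$. Since $Y_N\le T$, it follows that $\mathbf P'(Y_N>\gamma)\ge\gamma/T$ for large $N$.

On $\{Y_N>\gamma\}$, some index $j$ has $v_jy_j\ge\log m_j>\gamma/T$. As $|y_j|\le3Bs$, we get $|v_j|\ge\gamma/(3BsT)$. So $\delta_j\ge c$ by (A.5), and $D_N\ge c\prod m_n$ by (A.6). The last expectation in (A.11) is therefore at least $ce^{\gamma/h}$. ∎

**Lemma A.7.** *If $\liminf_{s\to0}\Delta_k(s)>0$, then $\limsup_N\mathbf EA_N<V$.*

*Proof.* Take $\ell=k$ and $s=\sqrt h$. Then $S_N=h\sum d_s(\theta(t_n),b(t_n))^2$. Let $S_N'$ be the part of this sum where $(\theta(t_n),b(t_n))\in\Pi$, so that $S_N'\le C$.

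Choose an interval $I$ of positive length on which $|f_1|\ge c$, and let $t_n\in I$. Condition on $(\tilde\theta,\tilde b)$ within $\Omega_B$. Then $\theta(t_n)$ and $\log b(t_n)$ are independent normal variables. Their means are bounded, and their variances are bounded above and away from zero. Hence the conditional density of $(\theta(t_n),b(t_n))$ is at least $c$ on $\Pi$. For large $N$, this gives
$$\mathbf ES_N'\ge c\iint_\Pi d_s^2\,dz\,dw\ge c\,\Delta_k(\sqrt h)^2\ge c.$$
Since $S_N'$ is bounded,
$$x_0^\alpha e^{qQ_N}-A_N\ge x_0^\alpha\bigl(1-e^{-\alpha S_N'/(2k)}\bigr)\ge cS_N'.$$
It remains to take expectations and use $x_0^\alpha\mathbf Ee^{qQ_N}\to V$. ∎

### A.5 Construction of the best rule

**Lemma A.8.** *For $0<\ell\le1/(2\lambda)$, there is a continuous scale-free myopic rule with $\psi'(0)=\ell$ and $\mathbf ED_N\to0$.*

*Proof.* Let $E_N=\{\max_n|y_n|>N^{-1/3}\}$, so that $\mathbf P(E_N)\to0$. By Lemma A.3, we can choose $N_1<N_2<\cdots$ such that
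$$\mathbf E\bigl[e^{\ell(1-1/(2j))Q_N};E_N\bigr]\le1/j\quad\text{for }N\ge N_j.$$
Choose a continuous nondecreasing $\omega:[0,\infty)\to[0,1]$ with
$$\omega(0)=0,\qquad\omega(y)\ge\min(1,4\ell^3y^2),\qquad\omega(N_{j+1}^{-1/2})\ge1/j\ \text{ for all }j.$$
Put $\psi(y)=\ell y(1-\omega(|y|))$. For $v=\psi(y)$, (A.4) gives
$$\log g\le vy+2v^4\le\ell y^2\bigl(1-\omega(|y|)/2\bigr).$$
Indeed, either $\omega(|y|)=1$ and $v=0$, or $2\ell^4y^4\le\ell y^2\omega(|y|)/2$.

Let $N_j\le N<N_{j+1}$. If $|y_n|\ge N^{-1/2}$, then $\omega(|y_n|)\ge1/j$. The other indices contribute at most $\ell$ in total to $\log G_N$. Therefore
$$\log G_N\le\ell(1-1/(2j))Q_N+\ell,$$
and (A.7) gives $\mathbf E[D_N;E_N]\le x_0e^\ell/j$.

Outside $E_N$, we have $Q_N\le N^{1/3}$ and $|v_n|\le\ell N^{-1/3}$. There, (A.4) and (A.7) give
$$D_N\le x_0\ell N\exp\{\ell N^{1/3}-N^{2/3}/(2\ell^2)\}\to0.\qquad∎$$

*Proof of Theorem 3.1.* By (2.2), the law of $x_N$ under a scale-free rule depends on the coefficients only through $\theta$. For such a rule we may replace $(a,b)$ by $(\beta\theta,\beta)$, with an independent lognormal $\beta$. So we may suppose throughout that Assumption 2.3 holds.

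In (ii), we have $k>1/(2\lambda)$. If $\liminf_{s\to0}\Delta_k(s)=0$, then $\mathbf EU(x_N)\to-\infty$ by Lemmas A.6 and A.4(a). Otherwise, Lemmas A.7 and A.4(b) give the claim.

In (iii), let $\psi'(0)=\ell$. Then $\Delta_\ell(s)\to0$ as $s\to0$. If $\ell>1/(2\lambda)$, Lemmas A.6 and A.4(a) give the exponential bound. For every $\ell$, we have $S_N\to(k-\ell)^2Q$ a.s., and hence $\mathbf EA_N\to V(\ell)$. So if $\ell\le1/(2\lambda)$, Lemma A.4(b) gives
$$\limsup_N\mathbf EU(x_N)\le V(\ell)\le V(\ell_*).$$
By Lemma A.4(c), the rule of Lemma A.8 with $\ell=\ell_*$ has $\mathbf EU(x_N)\to V(\ell_*)$. This proves (iii).

In (i), we have $\ell_*=k$. The same rule is then asymptotically optimal by Lemma A.5. ∎

### A.6 Estimation of $\mathbf EU(x_N^*)$

In this subsection $v_n=ky_n$, so $S_N=0$ and $\log G_N=\sum\phi(y_n)$. By (A.4),
$$\log(1+ky^2)\le\phi(y)\le ky^2+2k^4y^4. \tag{A.12}$$
The function $\phi$ is Lipschitz, since $|\phi'(y)|\le(2k|y|+k)/(1+ky^2)$. We use the standard relations
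$$\|f\|\le C\|f\|_H,\qquad\int_0^Tf^2dt\le\lambda\|f\|_H^2,\qquad\|f_1\|_H^2=1/\lambda.$$

We also use the following known result. If $\mathcal J$ is continuous on $C[0,T]$ and $|\mathcal J(f)|\le C(1+\|f\|)$, then
$$\lim_{h\to0}h\log\mathbf Ee^{\mathcal J(\sqrt h\theta)/h}=\sup_{f\in H}\Bigl(\mathcal J(f)-\tfrac12\|f\|_H^2\Bigr). \tag{A.13}$$
It combines Schilder's theorem for Gaussian measures ([5], Section 3.4) with Varadhan's lemma ([4], Theorem 4.3.1). The moment condition of that lemma follows from Fernique's theorem. The shift $\sqrt h\,\mathbf E\theta$ tends to zero uniformly and does not affect the large deviation principle.

**Lemma A.9.** *For every bounded continuous $\chi$ on $C[0,T]$,*
$$\lim_{N\to\infty}h\log\mathbf E\bigl[G_Ne^{\chi(\sqrt h\theta)/h}\bigr]=\sup_{f\in H}\Bigl(\Phi(f)+\chi(f)-\tfrac12\|f\|_H^2\Bigr).$$

*Proof.* Let $\mathrm{osc}_\eta(f)=\sup_{|t-t'|\le\eta}|f(t)-f(t')|$. For $h\le\eta$,
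$$\bigl|h\log G_N-\Phi(\sqrt h\theta)\bigr|\le C\,\mathrm{osc}_\eta(\sqrt h\theta).$$
Apply (A.13) to $\Phi+\chi\pm C\,\mathrm{osc}_\eta$. These functionals grow at most linearly, uniformly in $\eta$. So the suprema can be restricted to a ball in $H$ that does not depend on $\eta$. On this ball $\mathrm{osc}_\eta\to0$ uniformly as $\eta\to0$, because
$$|f(t)-f(t')|^2\le\|f\|_H^2\,\mathrm{Var}(\theta(t)-\theta(t')).$$
Letting $\eta\to0$ completes the proof. ∎

*Proof of Theorem 3.2.* (i) Take $f=\varepsilon f_1$ and let $\varepsilon\to0$. By (A.12), this gives $\Lambda\ge2k\lambda$. For the reverse inequality, it suffices to show that $\phi(y)\le ky^2$ when $k\le2$.

The inequality of arithmetic and geometric means gives $1+z^2\ge4(z^2/3)^{3/4}$. So (A.3) implies
$$z^5\tau(z)\le\frac{3^{3/4}}{4\sqrt{2\pi}}\Bigl(\frac7{2e}\Bigr)^{7/4}<\frac38.$$
Put $w=ky^2$, so that $v^2=kw$ and $m=1+w$. Since $w/(1+w)^5\le4^4/5^5$, (A.2) yields
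$$g-m\le\frac34\cdot\frac{k^3w^3}{(1+w)^5}\le6\cdot\frac{4^4}{5^5}\,w^2\le\frac{w^2}2.$$
Hence $g\le e^w$, as required.

(ii) By (i), $2k\lambda<1$. Choose $\varepsilon>0$ such that $p=k+2k^4\varepsilon^2<1/(2\lambda)$. On $\{\sqrt h\|\theta\|\le\varepsilon\}$, estimates (A.4), (A.7) and (A.12) give
$$D_N\le Ch\|\theta\|^4e^{pQ_N}.$$
The right side has expectation $O(h)$, by Lemma A.3 and Hölder's inequality.

For the complementary event, choose $\gamma>0$ such that $\gamma\|f\|^2\le\frac12(1-\Lambda)\|f\|_H^2$ on $H$. Let $\chi(f)=\gamma\min(\|f\|^2,\varepsilon^2)$. The supremum in Lemma A.9 is then zero, so
$$\mathbf E\bigl[G_N;\sqrt h\|\theta\|>\varepsilon\bigr]\le e^{-\gamma\varepsilon^2/h}\,\mathbf E\bigl[G_Ne^{\chi(\sqrt h\theta)/h}\bigr]\to0.$$
Thus $\mathbf ED_N\to0$, and Lemma A.4(c) gives the claim.

(iii) We have $\Gamma>0$ because $\Lambda>1$, and $\Gamma<\infty$ because $\Phi(f)\le C\|f\|_H$. By Lemma A.9, $h\log\mathbf EG_N\to\Gamma$. Let
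$$E_N=\{G_N\ge e^{\Gamma/(2h)},\ \ \sqrt h\|\theta\|\le R\}.$$
On $\{\sqrt h\|\theta\|>R\}$, we have $G_N\le e^{C\|\theta\|/\sqrt h}\le e^{C\|\theta\|^2/R}$, where $C$ does not depend on $R$. Fix $R$ so large that the last variable is integrable. Then
$$\mathbf E[G_N;E_N]\ge\mathbf EG_N-e^{\Gamma/(2h)}-C.$$
On $E_N$, some index $j$ has $\phi(y_j)\ge\Gamma/(2T)$. Hence $c\le|y_j|\le R$, and $\delta_j\ge c$ by (A.5). Now (A.6) and (A.7) give
$$c\,\mathbf E[G_N;E_N]\le\mathbf ED_N\le x_0\mathbf EG_N.$$
Therefore $h\log\mathbf ED_N\to\Gamma$, and Lemma A.4(a) completes the proof. ∎

### A.7 Strategies that depend on the step or on the wealth

*Proof of Theorem 3.3.* (i) The first assertion is contained in Lemma A.5. For the second, we use decomposition (A.10). Choose $B$ with $\mathbf P(\|\tilde\theta\|\le B)>0$. Fix $R>0$, put $M=Rh^{-1/4}$, and consider the event
$$\{\|\tilde\theta\|\le B,\ \ M\le\zeta\le M+1\}.$$
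Its probability is $\exp\{-(1+o(1))M^2/(2\lambda)\}$. On this event, $\theta=M(f_1+o(1))$ uniformly. Since $K_N/M\to\infty$, the cap is inactive there for large $N$. Moreover,
$$Q_N=M^2(1+o(1)),\qquad\sum y_n^4=O(1),\qquad\max_n|y_n|=\sqrt hM(\|f_1\|+o(1)).$$
Thus $\log G_N\ge kQ_N-k^2\sum y_n^4=kM^2(1+o(1))$. By (A.6), and by (A.5) with $\eta=1$,
$$\liminf_N\sqrt h\,\log\mathbf ED_N\ge R^2\Bigl(k-\frac1{2\lambda}\Bigr)-\frac1{(kR\|f_1\|)^2}.$$
The right side is positive for large $R$. By Lemma A.4(a), $\mathbf EU(x_N)\to-\infty$.

(ii) The wealth is frozen once it is nonpositive. If $x_n>0$, the conditional expectation of $x_{n+1}^-$ given the coefficients and $\xi_1,\dots,\xi_n$ is $x_n(g_n-m_n)/2$. For $v_n\ne0$, the cap gives $x_ne^{-1/(4v_n^2)}\le1$. So, by (A.4),
$$x_n(g_n-m_n)\le|v_n|e^{-1/(4v_n^2)}\le Cy_n^4.$$
Summing over $n$, we get $\mathbf Ex_N^-\le C\sum\mathbf Ey_n^4=O(h)$.

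Now fix a path of the coefficients. The sequence $|x_n^*|$ is a submartingale under $\mathbf P_c$. By (A.8) and Doob's inequality,
$$\mathbf P_c\bigl(0<x_n^*\le N\text{ for all }n\le N\bigr)\to1.$$
For large $N$ we have $k\max_n|y_n|\le\rho(N)$, so $x_N=x_N^*$ on this event. Hölder's inequality and (A.8) give
$$\liminf_N\mathbf E_c(x_N^+)^\alpha\ge x_0^\alpha e^{qQ}.$$
Since $U(x)=(x^+)^\alpha-Lx^-$, Fatou's lemma completes the proof. ∎

## Examples

Let
$$d\theta=\kappa(\bar\theta-\theta)\,dt+\nu\,d\widetilde W,$$
where $\kappa,\nu>0$, $\theta(0)$ is nonrandom, and the Wiener process $\widetilde W$ is independent of the noise. Then $H$ consists of the absolutely continuous functions with $f(0)=0$ and $f'\in L^2$, and
$$\nu^2\|f\|_H^2=\int_0^T(f'^2+\kappa^2f^2)\,dt+\kappa f(T)^2.$$
The ratio $\|f\|_H^2/\int_0^Tf^2dt$ is minimized by $f(t)=\sin\mu t$, where $\mu>0$ solves $\mu T=\pi-\arctan(\mu/\kappa)$. Hence
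$$\lambda=\frac{\nu^2}{\kappa^2+\mu^2}.$$

**A critical horizon.** Take $\kappa=\nu$ and $\alpha=1/2$, the exponent used in the simulations of [17]. Then $\lambda<1$, so Merton's value is finite for every $T$. By Theorem 3.2, $\mathbf EU(x_N^*)\to V$ for $T<T_*$ and $\mathbf EU(x_N^*)\to-\infty$ for $T>T_*$, where
$$T_*=\frac{2\pi}{3\sqrt3\,\kappa}.$$

Table 1 uses $\kappa=\nu=1/4$, $\theta(0)=\bar\theta=0$ and $x_0=1$. The values are computed from the classical formula
$$\mathbf Ee^{cQ}=e^{\kappa T/2}\Bigl(\cosh\gamma T+\frac\kappa\gamma\sinh\gamma T\Bigr)^{-1/2},\qquad\gamma=\sqrt{\kappa^2-2c\nu^2},$$
extended by continuity to $\gamma=0$.

| $T$ | $\lambda$ | $\ell_*/k$ | $V$ | $V(\ell_*)$ |
|---|---|---|---|---|
| 4.84 | 1/4 | 1 | 1.23 | 1.23 |
| 6.18 | 1/3 | 3/4 | 1.36 | 1.33 |
| 9.42 | 1/2 | 1/2 | 1.77 | 1.50 |
| 18.14 | 3/4 | 1/3 | 4.10 | 1.90 |

*Table 1. The best fraction $\ell_*/k$ of Merton's position in Theorem 3.1(iii), Merton's value $V$, and the best limit $V(\ell_*)$.*

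For every positive integer $j$, Markov's inequality gives
$$\mathbf P(x_N^*<0)\le\sum\mathbf E|ky_n(y_n+\xi_{n+1})|^{2j}=O(h^{j-1}).$$
So for small $h$, a Monte Carlo experiment with polynomially many paths is unlikely to contain any of the paths that cause the divergence.

**Failure with finite expected wealth.** Let $\alpha\ge2/3$, and choose $y$ with $ky^2=1/4$. Then $k|y|=\sqrt k/2>5/6$. Since $\mathbf E|m+v\xi_1|$ increases with $|v|$ and $\tau(3/2)>0.029$, (A.2) gives
$$e^{\phi(y)}\ge\frac54+\frac53\,\tau(3/2)>1.29>e^{1/4}.$$
Thus $\phi(y)>ky^2$, and we can choose $\kappa,\nu$ with $k\le\kappa^2/(2\nu^2)<\phi(y)/y^2$.

For these parameters, $2\lambda<1-\alpha$ for every $T$. So Merton's expected wealth in continuous time is finite, and an asymptotically optimal myopic rule exists. However, the test function $f(t)=y\min(t,1)$ gives
$$\liminf_{T\to\infty}\Lambda\ge\frac{2\nu^2\phi(y)}{\kappa^2y^2}>1.$$
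Hence $\mathbf EU(x_N^*)\to-\infty$ for every sufficiently long horizon.

## Conclusions

We have examined the theorem of [17] when the market price of risk is a continuous Gaussian process, the coefficients are independent of the noise, and Merton's value is finite. The condition $2\lambda\le1-\alpha$ is necessary and sufficient for the existence of an asymptotically optimal scale-free myopic rule. Beyond this threshold, the expected utility of Merton's strategy tends to $-\infty$ as rebalancing becomes more frequent. Asymptotic optimality is restored by a growing cap of order $o(h^{-1/4})$, and this exponent cannot be increased. It is also restored by a logarithmic wealth-dependent cap, with trading stopped at ruin. We have not treated the boundary case $\Lambda=1$ for Merton's rule, or coefficients correlated with the noise.
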